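# A Short Proof of the Restricted Isometry of Polynomially Subsampled Fourier Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $p$ be an odd prime and let $f$ be a polynomial of degree $d\ge2$ modulo $p$. Haupt, Applebaum and Nowak showed that rows $f(1),\dots,f(m)$ of the $p\times p$ Fourier matrix, once normalized, satisfy the Restricted Isometry Property (RIP) to an order that grows as a power of $m$, provided that $p^{1/(d-\epsilon_1)}\le m\le p$ for a fixed $\epsilon_1\in(0,1)$. Their proof quotes Weyl's inequality. This note gives a short, self-contained proof with the same range and exponent. Averaging over multiples of the leading coefficient reduces Weyl's iterated differencing to a scalar recursion. Their second theorem, for $d\ge3$ and $p^{1/(d-1)}\le m\le p$, is also proved, by a shortened form of Vinogradov's method. The estimates are classical, and the contribution is their simpler derivation.**

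## I. Introduction

Compressive sensing (CS) seeks to reconstruct a sparse vector $x\in\mathbb C^p$ from $y=Ax$, where $A$ has far fewer than $p$ rows. The following condition of Candès and Tao [2] is a standard way to certify that this is possible.

**Definition 1** (Restricted Isometry Property)**.** *A matrix $A$ satisfies RIP$(s,\delta_s)$ if every vector $x$ with at most $s$ nonzero entries obeys*

$$\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|\le\delta_s\|x\|_2^2 .$$

Write $e_p(u)=\exp(2\pi iu/p)$, and let $\mathcal F^p$ be the Fourier matrix, with entries $e_p(jk)$ for $0\le j,k<p$. For a list $T$ of $m$ residues, possibly with repetitions, $\mathcal F^p_T$ denotes the matrix made of the corresponding rows. For random $T$ and fixed $\delta_s$, the matrix $m^{-1/2}\mathcal F^p_T$ is likely to satisfy the RIP for $s$ up to a multiple of $m/\log^4p$ [3].

Haupt, Applebaum and Nowak [1] obtained deterministic guarantees by taking $T$ to be a list of polynomial values. They use Geršgorin's theorem to reduce the problem to exponential sums. The substance of their argument lies in two estimates, due to Weyl [4] and Vinogradov [5], which they quote from [6].

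Here both theorems of [1] are proved without quoting any exponential sum estimate. The first needs only a geometric series, a squaring step and the divisor bound, all of which are proved below. The second also uses Newton's identities, Hölder's inequality and Bertrand's postulate.

Section II states the results, and Section III records a consequence for sampling. Section IV identifies what is inherited from earlier proofs and what has been removed. All proofs are in the appendix.

## II. Main Results

Throughout, $p>2$ is prime, $f(n)=a_1n+\dots+a_dn^d$ has integer coefficients with $p\nmid a_d$, and $T=(f(n)\bmod p)_{n=1}^m$. The letter $A$ denotes either of the matrices

$$m^{-1/2}\mathcal F^p_T\qquad\text{or}\qquad pm^{-1/2}(\mathcal F^p)^{-1}_T .$$

Logarithms are natural. The next two statements are Theorems 1 and 2 of [1].

**Theorem 1.** *Let $d\ge2$ and $0<\epsilon_2<\epsilon_1<1$, and suppose that $p^{1/(d-\epsilon_1)}\le m\le p$. For each $\delta_s\in(0,1)$, the matrix $A$ satisfies RIP$(s,\delta_s)$ if*

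$$s\le\delta_s\,C(d,\epsilon_2)\,m^{(\epsilon_1-\epsilon_2)/2^{d-1}},$$

*where $C(d,\epsilon_2)>0$ depends only on $d$ and $\epsilon_2$.*

For large degrees, the second theorem has the better exponent.

**Theorem 2.** *Let $d\ge3$, and suppose that $p^{1/(d-1)}\le m\le p$. For each $\delta_s\in(0,1)$, the matrix $A$ satisfies RIP$(s,\delta_s)$ if*

$$s\le\delta_s\,C'(d)\,m^{1/(9d^2\log d)},$$

*where $C'(d)>0$ depends only on $d$.*

The idea behind the proof of Theorem 1 is as follows. Squaring an exponential sum of degree $j$ produces sums of degree $j-1$. A worst-case induction on $j$ fails, because a sum of degree $j-1$ need have no cancellation when $m^{j-1}$ is much smaller than $p$. The induction succeeds if, in degree $j$, we average over $m^{d-j}$ multiples of the leading coefficient. In degree $d$ this average is the single sum we want. In degree one it is an average of geometric series.

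## III. Applications

Suppose that a $p$-periodic signal has an $s$-sparse spectrum $x\in\mathbb C^p$. Its samples at times $f(1),\dots,f(m)$ are, up to scaling, the entries of $Ax$ for the second choice of $A$. If $A$ satisfies RIP$(2s,\delta)$ with $\delta<1/3$, then $x$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$ [7, Ch. 6]. Under the hypotheses of Theorem 1, taking $\delta=1/4$ therefore gives exact recovery whenever

$$s\le\tfrac18\,C(d,\epsilon_2)\,m^{(\epsilon_1-\epsilon_2)/2^{d-1}}.$$

This is the sampling application proposed in [1].

## IV. Comparison with Other Works

The simplest earlier proof of Theorem 1 known to me combines [1] with the textbook proof of Weyl's inequality [8, Ch. 2]. That proof has four stages:

1. Establish an inequality for iterated differences, over nested intervals that depend on all the shifts $h_1,\dots,h_{d-1}$.
2. Evaluate the last difference, and count separately the tuples of shifts with product zero.
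3. Group the remaining tuples by their product, and bound the number of factorizations into $d-1$ factors.
4. Estimate sums of $\min(m,\|\alpha x\|^{-1})$ for $\alpha$ near a rational, where $\|\cdot\|$ is the distance to the nearest integer.

The recursion (4) below replaces the first three stages. It involves one shift at a time, and zero products never arise. The fourth stage becomes the harmonic sum in Lemma 2, a saving that comes from the exact denominator $p$.

This is a simplification within Weyl's method. The squaring step and the use of the divisor bound are classical, as is Lemma 1 [7]. Versions of Weyl's inequality summed over multiples of a polynomial are also known from work on small fractional parts [9], [10]. The change here is to make such an average the induction hypothesis.

For Theorem 2, Lemma 5 is a classical form of Vinogradov's mean value theorem. Its iteration and congruence count are due to Linnik [11] and Karatsuba [12]. Two other parts of the usual argument are shortened.

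First, the usual argument treats degenerate solutions separately and selects a suitable prime from a supply of primes; see [8, Ch. 5] and [13, Sec. 3]. Here any prime of the right size works, because of Lemma 4. That lemma is a special case of a pointwise inequality that Gressman, Pierce, Roos and Yung [14, Prop. 2] proved for square function estimates. A short proof is included.

Second, the passage from a mean value to a single sum usually uses a multidimensional large sieve or sampling inequality, together with a spacing argument [8], [15]. Here it takes one application of Cauchy–Schwarz, followed by Lemma 2. The use of translations goes back to Vinogradov. Related arguments appear in Bombieri [16] and in Wooley [17], who also uses a common shift to produce a linear phase.

Stronger bounds are known by deeper methods. The sharp mean value theorem [18] removes the logarithm from the exponent in Theorem 2. Hu [15] improves the exponent in Theorem 1 for $d\ge3$ and $p^{1/d}<m<p^{1/(d-1)}$. Those improvements are not claimed here.

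## V. Appendix

### A. Helpful Lemmata

Assume throughout that $m\le p$. Theorem 1 uses only Lemmas 1–3. Define

$$\mu=\max_{1\le\lambda<p}\frac1m\Big|\sum_{n=1}^m e_p(\lambda f(n))\Big|,\qquad \Lambda=\Big(\frac1m+\frac p{m^d}\Big)\log p .$$

**Lemma 1.** *If $s\mu\le\delta_s$, then $A$ satisfies RIP$(s,\delta_s)$.*

*Proof.* For either choice of $A$, the columns are unit vectors whose pairwise inner products have modulus at most $\mu$. Hence, for $s$-sparse $x$,

$$\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|\le\mu\|x\|_1^2\le s\mu\|x\|_2^2.\qquad\blacksquare$$

For integers $j\ge1$ and $b$, put

$$\sigma_j(b)=\frac1{3m}\max_{I,q}\Big|\sum_{n\in I}e_p\big(bn^j+q(n)\big)\Big|,$$

where $I$ ranges over sets of at most $m$ consecutive integers and $q$ over integer polynomials of degree less than $j$. Thus $\mu\le3\max_{p\nmid a}\sigma_d(a)$.

**Lemma 2.** *If $p\nmid b$ and $x$ runs over $X$ consecutive integers, then*

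$$\sum_x\sigma_1(bx)\le\frac{(X+p)\log p}{m}.$$

*Proof.* We have $\sigma_1(0)=1/3$. For $0<|r|<p/2$, summing a geometric series gives

$$\sigma_1(r)\le\frac1{3m|\sin(\pi r/p)|}\le\frac p{6m|r|}.$$

On a block of $p$ consecutive values of $x$, the product $bx$ meets each residue once. The block therefore contributes at most

$$\frac13+\frac p{3m}(1+\log p)\le\frac pm\log p .$$

At most $X/p+1$ blocks cover the range. $\blacksquare$

**Lemma 3** (Divisor bound)**.** *Let $0<\epsilon\le1$ and $B=1/(\epsilon\log2)$. The number $\tau(n)$ of divisors of $n\ge1$ is at most $B^{2^{1/\epsilon}}n^\epsilon$.*

*Proof.* If $n=\prod\ell^\nu$ is the prime factorization, then $\tau(n)/n^\epsilon=\prod(\nu+1)/\ell^{\nu\epsilon}$. A factor with $\ell\ge2^{1/\epsilon}$ is at most $(\nu+1)/2^\nu\le1$. There are fewer than $2^{1/\epsilon}$ other factors, each at most $(\nu+1)/(1+\nu\epsilon\log2)\le B$. $\blacksquare$

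The remaining lemmata serve Theorem 2 only. Fix $k\ge2$ and put $\kappa=k(k+1)/2$. The symbol $\ll$ hides constants that depend only on $k$ and on the integer $t$ below.

For a tuple $x$, let $P_j(x)=\sum_\nu x_\nu^j$. Newton's identities relate these power sums to the elementary symmetric functions $E_j$:

$$jE_j=\sum_{\nu=1}^j(-1)^{\nu-1}E_{j-\nu}P_\nu,\qquad E_0=1.\tag{1}$$

**Lemma 4.** *For $z\in\mathbb C^\ell$, let $g=\sum_c z_c$ and $H=k!\,E_k(z)$. Then either $|g|\ll\|z\|_2$ or $|g|^k\le2|H|$.*

*Proof.* By (1), $H-g^k$ is a fixed linear combination of products $g^\nu P_{j_1}P_{j_2}\cdots$ of total degree $k$, with $\nu\le k-2$ and $j_1,j_2,\ldots\ge2$. For $j\ge2$ we have $|P_j(z)|\le\|z\|_2^j$. So if $|g|\ge\|z\|_2$, then

$$|H-g^k|\ll\|z\|_2^2\,|g|^{k-2}.$$

Consequently $|H-g^k|\le|g|^k/2$ once $|g|$ exceeds a sufficiently large constant times $\|z\|_2$. $\blacksquare$

Write $[N]=\{1,\dots,N\}$. Let $J_t(N)$ count the pairs $x,y\in[N]^t$ with $P_j(x)=P_j(y)$ for $1\le j\le k$. By the binomial theorem, this system is unchanged when all variables undergo the same invertible affine map. Put

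$$g(\alpha)=\sum_{n\in[N]}\exp\big(2\pi i(\alpha_1n+\dots+\alpha_kn^k)\big).$$

By orthogonality, the number of pairs with prescribed differences $P_j(x)-P_j(y)=w_j$, $1\le j\le k$, equals

$$\int_{[0,1]^k}|g(\alpha)|^{2t}\exp(-2\pi i\,\alpha\cdot w)\,d\alpha\;\le\;\int_{[0,1]^k}|g|^{2t}=J_t(N).\tag{2}$$

**Lemma 5.** *For an integer $r\ge0$, let $t=\kappa+rk$ and $\eta=\kappa(1-1/k)^r$. Then $J_t(N)\ll N^{2t-\kappa+\eta}$ for all $N\ge1$.*

*Proof.* For $r=0$ this is the trivial bound $N^{2t}$. To pass from $r$ to $r+1$, we may assume $N>k^k$. Bertrand's postulate supplies a prime $\ell$ with $N^{1/k}\le\ell\le2N^{1/k}$. In particular, $\ell>k$.

Split $g=\sum_{c=1}^{\ell}g_c$ according to the residue $c$ of $n$ modulo $\ell$. Let $H=k!\,E_k(g_1,\dots,g_\ell)$. This is the part of $g^k$ that comes from $k$-tuples whose entries are distinct modulo $\ell$. Lemma 4 and $|g|\le N$, followed by Hölder's inequality, give

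$$\begin{aligned}|g|^{2t+2k}&\ll N^{2k}\Big(\sum_c|g_c|^2\Big)^t+|H|^2|g|^{2t}\\&\le\ell^{2t-1}\sum_c\big(N^{2k}\ell^{-t}+|H|^2\big)|g_c|^{2t}.\end{aligned}\tag{3}$$

By affine invariance, $\int|g_c|^{2t}\le J$, where $J=J_t(\lceil N/\ell\rceil)$. We claim that $\int|H|^2|g_c|^{2t}\ll N^{2k}\ell^{-\kappa}J$.

This integral counts the solutions of

$$P_j(x)+P_j(u)=P_j(y)+P_j(v),\qquad1\le j\le k,$$

where each of $x,y\in[N]^k$ has entries distinct modulo $\ell$, and all entries of $u,v\in[N]^t$ are congruent to $c$. Subtracting $c$ from every variable shows that

$$P_j(x-c)\equiv P_j(y-c)\pmod{\ell^j}.$$

Once $y$ is fixed, the vector $(P_j(x-c))_{j\le k}$ therefore has at most $\prod_j\ell^{k-j}=\ell^{k^2-\kappa}$ possible values modulo $\ell^k$.

Each value arises from at most $k!$ tuples $x$. Indeed, suppose that $x$ and $x'$ give the same value. Since $\ell>k$, identity (1) gives

$$\prod_\nu(Z-x_\nu)\equiv\prod_\nu(Z-x'_\nu)\pmod{\ell^k}.$$

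Set $Z$ equal to an entry of $x'$. At most one factor on the left is divisible by $\ell$, so some factor is divisible by $\ell^k$. That factor vanishes, because $\ell^k\ge N$. Hence $x'$ is a permutation of $x$.

There are thus at most $k!\,N^k\ell^{k^2-\kappa}\ll N^{2k}\ell^{-\kappa}$ pairs $(x,y)$. Each admits at most $J$ pairs $(u,v)$, by the argument of (2) applied to $g_c$. This proves the claim.

Now integrate (3), and use $t\ge\kappa$ and the induction hypothesis:

$$J_{t+k}(N)\ll N^{2k}\ell^{2t-\kappa}(N/\ell)^{2t-\kappa+\eta}\le N^{2(t+k)-\kappa+(1-1/k)\eta}.\qquad\blacksquare$$

### B. Proof of Theorem 1

Suppose first that $p>d$, and fix $a$ with $p\nmid a$. For $1\le j\le d$, put $b_j=a\,d!/j!$ and

$$W_j=\frac1{m^{d-j}}\sum_{x=1}^{m^{d-j}}\sigma_j(b_jx)^{2^{j-1}}.$$

Then $W_d=\sigma_d(a)^{2^{d-1}}$, and Lemma 2 gives $W_1\le\Lambda$. With $D=\max_{n\le m^{d-1}}\tau(n)$, we show that

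$$W_j\le\frac1{9m}+\frac23\,D\,W_{j-1},\qquad 2\le j\le d.\tag{4}$$

Let $\phi(n)=bn^j+\cdots$ be an integer polynomial, and let $I$ consist of at most $m$ consecutive integers. Expanding the square gives

$$\Big|\sum_{n\in I}e_p(\phi(n))\Big|^2\le m+2\sum_{h=1}^m\Big|\sum_{n\in I\cap(I-h)}e_p\big(\phi(n+h)-\phi(n)\big)\Big|.$$

Since $\phi(n+h)-\phi(n)=jbh\,n^{j-1}+\cdots$, division by $9m^2$ yields

$$\sigma_j(b)^2\le\frac13\cdot\frac1{3m}+\frac2{3m}\sum_{h=1}^m\sigma_{j-1}(jbh).$$

The weights $\frac13,\frac2{3m},\dots,\frac2{3m}$ sum to one, so convexity gives

$$\sigma_j(b)^{2^{j-1}}\le\frac1{9m}+\frac2{3m}\sum_{h=1}^m\sigma_{j-1}(jbh)^{2^{j-2}}.$$

Take $b=b_jx$, so that $jbh=b_{j-1}xh$, and average over $1\le x\le m^{d-j}$. The product $xh$ lies between $1$ and $m^{d-j+1}$ and takes each value at most $D$ times. This proves (4).

Since $1/(9m)\le\Lambda/3$, induction in (4) gives $W_j\le D^{j-1}\Lambda$. Therefore

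$$\mu\le3\big(D^{d-1}\Lambda\big)^{1/2^{d-1}}.\tag{5}$$

It remains to insert the parameters. Put $\epsilon=\epsilon_2/d^2$. The hypothesis $p\le m^{d-\epsilon_1}$ and Lemma 3 give

$$\Lambda\le2d\,m^{-\epsilon_1}\log m\le\frac{2d}\epsilon\,m^{\epsilon-\epsilon_1},\qquad D\le B^{2^{1/\epsilon}}m^{(d-1)\epsilon}.$$

As $(d-1)^2+1\le d^2$, inequality (5) implies

$$\mu\le K\,m^{-(\epsilon_1-\epsilon_2)/2^{d-1}},\qquad K=3\Big(\frac{2d}\epsilon\,B^{(d-1)2^{1/\epsilon}}\Big)^{1/2^{d-1}}.$$

If $p\le d$, then $m\le d$, and this bound holds trivially because its right side exceeds one. Lemma 1 proves the theorem with $C(d,\epsilon_2)=1/K$. $\blacksquare$

### C. Proof of Theorem 2

We may assume $p>d$, since otherwise $m\le d$ and the bound $\mu\le1$ suffices. Let $k=d-1$ and $r=\lceil3k\log d\rceil$, and take $t$ and $\eta$ from Lemma 5. Since $d\ge3$,

$$\eta\le\frac\kappa{d^3}\le\frac19,\qquad 2t\le(d-1)(d+2)+6(d-1)^2\log d\le7d^2\log d.\tag{6}$$

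Fix $\lambda$ with $p\nmid\lambda$, and let $S=\sum_{n=1}^me_p(\lambda f(n))$. Expand $S^t$ as a sum over $x\in[m]^t$, and group the terms by $(P_1(x),\dots,P_{k-1}(x))$. There are $\ll m^{\kappa-k}$ groups. Writing $\Delta_j=P_j(x)-P_j(y)$, Cauchy–Schwarz gives

$$|S|^{2t}\ll m^{\kappa-k}\sum_{\substack{x,y\in[m]^t\\ \Delta_1=\dots=\Delta_{k-1}=0}}e_p\big(\lambda a_k\Delta_k+\lambda a_d\Delta_d\big).\tag{7}$$

For a pair in this sum, adding $n$ to all $2t$ coordinates preserves $\Delta_1,\dots,\Delta_k$ and increases $\Delta_d$ by $dn\Delta_k$. We therefore sum (7) along lines in the direction $(1,\dots,1)$. A line with $\Delta_k=w$ meets $[m]^{2t}$ in at most $m$ consecutive points. The phase is linear along it, so its contribution has modulus at most $3m\,\sigma_1(d\lambda a_dw)$.

Each such line contains at least $m$ points of $[2m]^{2t}$, all with $(\Delta_1,\dots,\Delta_k)=(0,\dots,0,w)$. By (2), there are at most $J_t(2m)/m$ lines for each $w$. Since $|w|\le tm^k$ and $p\nmid d\lambda a_d$, Lemmas 2 and 5 give

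$$|S|^{2t}\ll m^{\kappa-k}J_t(2m)\sum_{|w|\le tm^k}\sigma_1(d\lambda a_dw)\ll m^{\kappa}J_t(2m)\,\Lambda\ll m^{2t+\eta}\Lambda .$$

The hypothesis $p\le m^{d-1}$ gives $\Lambda\ll(\log m)/m\ll m^{-8/9}$. By (6), it follows that $\mu^{2t}\ll m^{-7/9}$, and hence

$$\mu\ll m^{-1/(9d^2\log d)}.$$

The implied constant depends only on $d$, so Lemma 1 completes the proof. $\blacksquare$

**Remark 1.** *As in the statement of Theorem 2 in [1], the constant $C'(d)$ is left unspecified. The explicit constant $\exp(3d)$ that [1] quotes for Vinogradov's estimate is not derived here.*
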